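# NESTED WINDOWS FOR A SHORT PROOF OF PERIODIC-KERNEL OPTIMALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal quotient smoothing certifies a spiking network against retiming by cutting the time axis at random and moving the spikes in each block to fixed positions. Its main optimality theorem states that, for several uniform sources, a randomly shifted periodic partition moves spikes the least among all partition laws with the same boundary-hit bound. The existing proof builds a dual solution for each family and completes it with machine checks. We give one argument for all the families, checkable by hand. Grow a uniformly placed window one boundary at a time, and record when it first meets a cut. Expected transport depends only on the law of this time. Under displacement budget $B$, the boundary-hit bound limits the probability that the first hit occurs at one of any $B$ prescribed steps, and optimality follows from a scalar inequality. The argument also gives the exact one-spike onset at every budget. At budget two, it covers every spike count at every horizon of at least nine bins.

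## 1 INTRODUCTION

A spiking neural network can be misled by shifting its input spikes in time, with no spike added or removed (Yu et al., 2026). Anonymous (2026), called the *source paper* below, certifies against such shifts using a random partition of the timeline. The law of the partition, or *kernel*, must rarely cut any small set of boundaries. Subject to this constraint, it should displace the spikes as little as possible.

The source paper's main optimality theorem identifies the periodic kernel as the solution for the families in Table 1. It is stated there in five parts, as Theorems 7, 8, 9, 15 and 17. Each part assigns weights to boundary sets and verifies a dual inequality for every partition. Most of the work lies in correcting the weights near the endpoints and controlling exponentially many inequalities.

In this paper, we replace the partition by a single integer: the time at which a growing random window first contains a cut. The window is uniformly placed at every size, so the endpoints and the residue of the horizon need no separate treatment. For one spike, optimality reduces to summing a quadratic. For more spikes, it reduces to a monotonicity argument and the costs of blocks with at most eight bins.

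**Contributions.** 1) We express any cost that is a sum over block lengths as a first-hit expectation, and derive a scalar optimality criterion. 2) We use it to prove all five statements, including their optimal values and sharp-onset claims, without assuming any result of the source paper. 3) The same proof enlarges their ranges, as Table 1 shows.

**Table 1:** Periodic-kernel optimality for budget $B$, horizon $T$ and $K$ spikes.

| Source theorem | Range there | Finite checks used there | Range here |
|---|---|---|---|
| 7: $B=2$, $K=1$ | $T\ge6$ | Separate dual at $T=6$ | $T\ge6$ |
| 8: $B=2$, $K=2$ | $T\ge8$ | 320 inequalities; separate duals for $T=7,\dots,12$ | $T\ge8$ |
| 9: $B=2$, $K=3$ | $T=5q+3$, $q\ge2$ | Cycle and path enumeration; dynamic programs for $q=3,\dots,15$; $2^{12}$ masks | Every $T\ge8$ |
| 15: $B=3$, $K=1$ | $T\ge9$ | 128 patterns; 64,512 subsets; separate duals at $T=9,10$ | $T\ge9$ |
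| 17: $B=4,5$, $K=1$ | $T\ge19,\ 23$ | Coefficient tables; recursions on 514 and 2,051 states | $T\ge13,\ 18$ |

## 2 RELATED WORK

**Certified smoothing and kernel design.** Randomly shifted quantization cells underlie the splitting noise of Levine & Feizi (2021), and Yang et al. (2020) study optimal smoothing laws for norm balls. The closest work is the source paper, which contains the only earlier proofs of these statements that we know. The optimization problem, median decoder, candidate kernels and comparison mixtures come from it. So do the expansion of block costs by spike count and the use of prefix counts and complement symmetry. We rederive the facts we need. Our lower bound replaces its dual constructions.

**Random chains and empty windows.** Two classical ideas inform the argument. Averaging over a random chain that is uniform on every rank of a poset is the device in Lubell's (1966) proof of Sperner's theorem and in Kleitman's (1974) regular chain coverings. We use such a chain of intervals. Recovering gap statistics from the probabilities of empty windows is familiar from the Palm–Khinchin equations for stationary point processes (Daley & Vere-Jones, 1988). Lemma 1(a) is an elementary finite analogue that needs no stationarity.

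## 3 PROBLEM SETUP

### 3.1 Event lines and block costs

An event line is a subset of $\{0,\dots,T-1\}$. The *uniform $K$-spike source* draws a uniformly random subset of size $K$. An *exchangeable source* is a mixture of these laws over $K$. The transport between two lines with spike times $a_1<\dots<a_K$ and $a'_1<\dots<a'_K$ is $\sum_r|a_r-a'_r|$.

Let $E=\{0,\dots,T-2\}$, where boundary $i$ separates bins $i$ and $i+1$. A cut set $C\subseteq E$ divides the timeline into blocks. In a block containing $k$ spikes, the decoder moves the $r$th spike to the median of the $r$th element of a uniform $k$-subset of the block. It uses lower medians throughout or upper medians throughout. Both choices have the same expected cost, and both give increasing positions because $a_{r+1}\ge a_r+1$ in every subset.

For an exchangeable source, the expected transport within a block depends only on its length $m$. Call it $c(m)$, with $c(0)=c(1)=0$. The cost of a cut set is
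$$f(C)=\sum_{I\in\mathrm{blocks}(C)}c(|I|).$$

### 3.2 Feasible kernels and target

Fix an integer $B\ge1$, and put $p=2B+1$ and $\delta=B/p$. A kernel is a probability law on cut sets. It is *feasible* if
$$\Pr[C\cap S\ne\varnothing]\le\delta\qquad\text{for every }S\subseteq E\text{ with }|S|\le B. \tag{1}$$
A kernel is *optimal* if it minimizes $\mathbb E f(C)$ over all feasible kernels. This is the source paper's complete partition linear program. Write $J^{(B)}_{T,K}$ for its value under the uniform $K$-spike source.

The *Period-$w$* kernel cuts the boundaries in one uniformly chosen residue class modulo $w$. It hits a set of at most $B$ boundaries with probability at most $B/w$. In particular, Period-$p$ is feasible.

## 4 NESTED RANDOM WINDOWS

### 4.1 First-hit representation

A *window of size $s$* is a set of $s$ consecutive boundaries. There are $T-s$ such windows. Draw $U$ uniformly from $[0,1)$, independently of $C$, and set
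$$\ell_s=\lfloor (T-s)U\rfloor,\qquad V_s=\{\ell_s,\dots,\ell_s+s-1\},\qquad 1\le s\le T-1 .$$
Each $V_s$ is uniform among the windows of size $s$. The windows are nested because $\ell_s-\ell_{s+1}\in\{0,1\}$. Hence $V_s=\{b_1,\dots,b_s\}$ for an ordering $b_1,\dots,b_{T-1}$ of $E$ determined by $U$.

Define the *first-hit time* by
$$\tau=\min\{j:b_j\in C\},\qquad \tau=T\ \text{ if }C=\varnothing .$$
For $h:\{0,\dots,T\}\to\mathbb R$ and $1\le j\le T$, define
$$\phi_h(j)=h(j)+(T-j)\bigl(h(j)-h(j-1)\bigr). \tag{2}$$
This is the height at $T$ of the line through $(j-1,h(j-1))$ and $(j,h(j))$.

**Lemma 1 (First hit).**

*(a) If $h(0)=0$, then $\sum_{I\in\mathrm{blocks}(C)}h(|I|)=\mathbb E[\phi_h(\tau)\mid C]$.*

*(b) Let $z_1,\dots,z_T\in[0,\zeta]$ satisfy $z_T=0$ and $\sum_jz_j\le B\zeta$. Then $\mathbb E z_\tau\le\delta\zeta$ under every feasible kernel.*

*(c) Under Period-$w$ with $w\le T$, the time $\tau$ is uniform on $\{1,\dots,w\}$.*

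Part (a) counts uncut windows. Part (b) holds because a first hit at one of $B$ prescribed steps requires a cut at one of $B$ boundaries. Appendix A.1 gives the proof.

### 4.2 Optimality criterion

Assume $T>p$, and abbreviate
$$\phi=\phi_c,\qquad \Sigma=\phi(1)+\dots+\phi(p).$$
By Lemma 1(a) and (c), Period-$p$ has cost $\Sigma/p$.

**Proposition 2 (Scalar criterion).** *Period-$p$ is optimal if there are a number $M$ and a function $h\le c$, equal to $c$ on $\{0,\dots,p\}$, such that*
$$0\le\phi(j)\le M\quad(j\le p),\qquad \phi_h(j)\ge M\quad(j>p),\qquad \Sigma\le(B+1)M. \tag{3}$$

The proof applies Lemma 1(b) to the gaps $M-\phi(j)$; see Appendix A.2.

## 5 OPTIMALITY OF PERIODIC KERNELS

For one spike, $\phi$ is nondecreasing. We can therefore take $h=c$ and $M=\phi(p+1)$, leaving one inequality to check (Appendix A.3).

**Theorem 3 (One spike, every budget).** *Let $B\ge1$ and $T\ge2B+2$. For the uniform one-spike source, Period-$(2B+1)$ is optimal if and only if $3T\ge B^2+5B+3$. In that case,*
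$$J^{(B)}_{T,1}=\frac{B(B+1)}{2B+1}-\frac{B(B+1)}{3T}. \tag{4}$$

For $B=2,3,4,5$, the condition reads $T\ge6,9,13,18$. This gives Theorems 7, 15 and 17 of the source paper.

With more spikes, $\phi$ need not be monotone. We take $h$ to be linear beyond length five, which makes $\phi_h$ constant there (Appendices A.4 and A.5).

**Theorem 4 (Budget two).** *Let $B=2$, $T\ge8$ and $0\le K\le T$, with $(T,K)\ne(8,4)$. For the uniform $K$-spike source, Period-5 is optimal and*
$$J^{(2)}_{T,K}=\frac{(6T-10)\binom{T-2}{K-1}-2(T-4)\binom{T-4}{K-2}}{5\binom TK}, \tag{5}$$
*where out-of-range binomial coefficients are zero. At $(T,K)=(7,2)$, Period-5 costs $22/15$ and the optimum is $51/35$. The latter is attained by using Period-6 with probability $9/10$ and $C=E$ otherwise.*

Substitution in (5) gives
$$J^{(2)}_{T,2}=\frac{6(T-2)^2+4}{5\binom T2},\qquad J^{(2)}_{5q+3,3}=\frac{375q^3+125q^2+40q-2}{5\binom{5q+3}3}.$$
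This gives Theorems 8 and 9 of the source paper. Since the cost is linear in the source law, Period-5 is also optimal for every exchangeable source when $T\ge9$.

## 6 LIMITATIONS

Like the five statements they reprove, our results concern $\delta=B/(2B+1)$ and the median decoder. The pair $(T,K)=(8,4)$ belongs to none of those statements. Our argument does not cover it, although the source paper does so by an exact computation in its Proposition 19. That paper's collision certificate and compact dual hierarchy (its Theorems 3 and 5) are separate results with short direct proofs. We neither use nor reprove them.

## 7 CONCLUSION

A nested family of uniform windows reduces kernel design for exchangeable sources to an inequality for one integer-valued random variable. The periodic kernel makes this variable uniform, and feasibility prevents it from concentrating on its cheapest values. These two facts replace the separate dual constructions and extend the theorem to further budgets, counts and horizons.

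## REPRODUCIBILITY STATEMENT

No step relies on software. The small block costs used in the proof are derived in Appendix A.4. As a consistency check, (5) gives $6.710261$ at $(T,K)=(25,12)$ and $11.115947$ at $(41,20)$ to six decimals. Both agree with the numerical optima in Table 2 of the source paper.

## A PROOF DETAILS

### A.1 First-hit representation

*Proof of Lemma 1.* (a) Both sides are linear in $h$, so it suffices to check the basis $h(m)=(m-s)_+$, $0\le s<T$. For this function, $\phi_h(j)=(T-s)\mathbf 1[j>s]$. If $s=0$, both sides equal $T$. If $s\ge1$, a block of length $m$ has $(m-s)_+$ windows of size $s$ in its interior. The left side therefore counts the uncut windows of size $s$. So does the right side, which equals $(T-s)\Pr[V_s\cap C=\varnothing\mid C]$.

(b) Let $D\subseteq\{1,\dots,T-1\}$ have at most $B$ elements. If $\tau\in D$, then $C$ meets $\{b_j:j\in D\}$. Conditioning on $U$ and applying (1) gives $\Pr[\tau\in D]\le\delta$. Under the constraints on $z$, the sum $\sum_{j<T}z_j\Pr[\tau=j]$ is largest when $z_j=\zeta$ at the $\min(B,T-1)$ most likely indices $j<T$ and $z_j=0$ elsewhere. It is therefore at most $\delta\zeta$.

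(c) Fix $U$. If $w<T$, the window $\{b_1,\dots,b_w\}$ contains each residue modulo $w$ exactly once, so the $w$ phases give $\tau=1,\dots,w$ once each. If $w=T$, each boundary is cut alone in one phase, and the remaining phase gives $C=\varnothing$ and $\tau=T$. □

### A.2 Scalar criterion and a comparison kernel

*Proof of Proposition 2.* Put $z_j=M-\phi(j)$ for $j\le p$ and $z_j=0$ for $j>p$. Let $\zeta=(pM-\Sigma)/B$, so that $\sum_jz_j=B\zeta$. By (3), we have $0\le z_j\le M\le\zeta$ and $\phi_h(j)\ge M-z_j$ for every $j$. For any feasible kernel, Lemma 1 gives
$$\mathbb E f(C)\ \ge\ \mathbb E\phi_h(\tau)\ \ge\ M-\mathbb E z_\tau\ \ge\ M-\delta\zeta\ =\ \Sigma/p .$$
Period-$p$ is feasible and attains this value. □

**Comparison kernel.** The sharpness claims use a mixture from Section 5.3 of the source paper. Use Period-$(p+1)$ with probability
$$\alpha=\frac{(B+1)(p+1)}{(B+2)p}\le1,$$
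and use $C=E$ otherwise. Any set of at most $B$ boundaries is missed with probability at least $\alpha(B+2)/(p+1)=1-\delta$, so the mixture is feasible. Since $f(E)=0$, Lemma 1 gives its cost as
$$\frac{B+1}{(B+2)p}\bigl(\Sigma+\phi(p+1)\bigr). \tag{6}$$
This is less than $\Sigma/p$ exactly when $\Sigma>(B+1)\phi(p+1)$.

### A.3 One spike

*Proof of Theorem 3.* The distances from $m$ consecutive integers to a median sum to $\lfloor m^2/4\rfloor$. Hence $Tc(m)=\lfloor m^2/4\rfloor$, and (2) gives
$$T\phi(j)=k(T-k),\qquad k=\lfloor j/2\rfloor .$$
Thus $\phi$ is nonnegative and nondecreasing on $\{1,\dots,T\}$, and
$$T\Sigma=2\sum_{k=1}^Bk(T-k)=B(B+1)(T-p/3).$$
Take $h=c$ and $M=\phi(p+1)=(B+1)(T-B-1)/T$. The first two conditions in (3) hold by monotonicity. The third is
$$B(T-p/3)\le(B+1)(T-B-1),$$
which rearranges to $3T\ge B^2+5B+3$. When it holds, Proposition 2 gives optimality, and $\Sigma/p$ equals (4). When it fails, the kernel with cost (6) is strictly cheaper. □

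For example, at $B=3$ and $T=8$, Period-7 costs $\Sigma/7=17/14$. The source paper's witness in this case puts mass $4/7$ on $\varnothing$ and $3/7$ on $E$. It is feasible and costs $\frac47c(8)=8/7$.

### A.4 Block costs

For an exchangeable source, write the line as a binary word. Let $u$ and $v$ be the probabilities that it begins with $10$ and with $1010$, respectively, so that $0\le v\le u$. Put
$$g(m)=c(m)-2(m-2)u,\qquad \varepsilon=\max\{g(7),0\}.$$

**Lemma 5 (Block costs).** *For every exchangeable source with $T\ge8$,*
$$\bigl(c(2),c(3),c(4),c(5)\bigr)=(u,\ 2u,\ 4u,\ 6u-2v),\qquad g(7)=2u-8v,$$
$$3g(6)+4v\ge\varepsilon,\qquad g(m)\ge\varepsilon\quad(8\le m\le T).$$

*Proof.* We rewrite the cost in terms of prefix counts, bound its increments for long blocks, and evaluate it for short blocks.

**Prefix counts.** Let $N_s$ count the spikes in the first $s$ bins. Define
$$e(s,t)=\min_\gamma\mathbb E\,|N_s-\gamma(N_{s+t})|,$$
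where the minimum is over all functions $\gamma$ and is attained by a conditional median.

The mean distance from an integer-valued variable $Y$ to a median is $\sum_i\min\{\Pr[Y<i],\Pr[Y\ge i]\}$. Condition on $N_m$, and apply this formula to each spike time $a_r$ in the first $m$ bins and to each $N_s$ with $0<s<m$. Because $a_r<s$ is equivalent to $N_s\ge r$, the two resulting double sums agree. Hence
$$c(m)=\sum_{s=1}^{m-1}e(s,m-s). \tag{7}$$

**Long blocks.** Exchangeability gives $e(s,t)=e(t,s)$, since predicting one part of a known total is equivalent to predicting the other. Moreover, $e(s,t+1)\ge e(s,t)$. Indeed, a function of $N_{s+t+1}$ is a function of $N_{s+t}$ and the next bit, and that bit is conditionally independent of $N_s$ given $N_{s+t}$. Thus $e$ is nondecreasing in both arguments.

Fix $1\le i<m$. In (7), bound the terms with $s<i$ below by $e(s,m-1-s)$, and those with $s>i$ below by $e(s-1,m-s)$. These bounds sum to $c(m-1)$, so $c(m)-c(m-1)\ge e(i,m-i)$. Averaging over $i=3,4$ gives
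$$c(m)-c(m-1)\ge\tfrac12\bigl(e(3,5)+e(4,4)\bigr),\qquad m\ge8. \tag{8}$$

**Short blocks.** Given $N_m=k$, the count $N_s$ is hypergeometric. Its mean distance to a median, multiplied by $\binom mk$, is
$$d_{m,k}(s)=\min_y\sum_i\binom si\binom{m-s}{k-i}\,|i-y| .$$
This quantity is unchanged by $s\mapsto m-s$ and by $k\mapsto m-k$. Put $A_k(m)=\sum_{s=1}^{m-1}d_{m,k}(s)$. We have $A_0(m)=0$, and $d_{m,1}(s)=\min(s,m-s)$ gives $A_1(m)=\lfloor m^2/4\rfloor$. Table 2 lists the remaining cases up to length eight. For example, $d_{8,3}(4)$ has weights $4,24,24,4$, and the median $y=1$ gives $4+24+2\cdot4=36$.

**Table 2:** The values $d_{m,k}(s)$ for $1\le s\le m/2$, followed by $A_k(m)$ in bold.

| $k$ | $m=4$ | $m=5$ | $m=6$ | $m=7$ | $m=8$ |
|---|---|---|---|---|---|
| 2 | 3, 2; **8** | 4, 4; **16** | 5, 7, 6; **30** | 6, 11, 9; **52** | 7, 14, 13, 12; **80** |
| 3 | | | 10, 8, 12; **48** | 15, 15, 18; **96** | 21, 26, 27, 36; **184** |
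| 4 | | | | | 35, 30, 45, 36; **256** |

The first eight bins follow a mixture of uniform $k$-spike laws. The hypergeometric medians do not depend on the mixture. Therefore $u$, $v$ and every $e(s,t)$ with $s+t\le8$ are linear in the mixture weights. These quantities vanish for $k=0,8$ and are unchanged by $k\mapsto8-k$, so linear relations among them need only be checked for $k=1,2,3,4$. For those four laws,
$$\binom8kc(m)=\sum_i\binom{8-m}{k-i}A_i(m),$$
which yields Table 3.

**Table 3:** Values for $k$ uniform spikes in eight bins, multiplied by $\binom8k$.

| $k$ | $u$ | $v$ | $c(2),\dots,c(8)$ | $3g(6)+4v$ | $g(7)$ | $g(8)$ | $e(3,5)+e(4,4)$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 0 | 1, 2, 4, 6, 9, 12, 16 | 3 | 2 | 4 | 7 |
| 2 | 6 | 1 | 6, 12, 24, 34, 48, 64, 80 | 4 | 4 | 8 | 25 |
| 3 | 15 | 4 | 15, 30, 60, 82, 117, 148, 184 | 7 | −2 | 4 | 63 |
| 4 | 20 | 6 | 20, 40, 80, 108, 156, 192, 256 | 12 | −8 | 16 | 81 |

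Every row satisfies the identities in the lemma. In every row, $3g(6)+4v$ and $g(8)$ are both nonnegative and at least $g(7)$, and $e(3,5)+e(4,4)\ge4u$. These linear relations pass to mixtures, so $3g(6)+4v\ge\varepsilon$ and $g(8)\ge\varepsilon$. Finally, (8) gives $g(m)\ge g(m-1)$ for $m>8$. □

### A.5 Budget two

*Proof of Theorem 4.* For the uniform $K$-spike source,
$$u=\binom{T-2}{K-1}\Big/\binom TK,\qquad v=\binom{T-4}{K-2}\Big/\binom TK .$$
Set $M=2(T-2)u+\varepsilon$. Lemma 5 and (2) give
$$\phi(1)=0,\quad \phi(2)=\phi(3)=(T-1)u,\quad \phi(4)=2(T-2)u,\quad \phi(5)=2(T-2)u-2(T-4)v .$$
All five values lie in $[0,M]$. Their sum satisfies
$$\Sigma=(6T-10)u-2(T-4)v\ \le\ 6(T-2)u+(2u-8v)\ \le\ 3M .$$
Let $h=c$ on $\{0,\dots,5\}$, and continue $h$ along the segment from $(5,c(5))$ to $(T,M)$. Then $\phi_h(j)=M$ for $j>5$, so (3) holds.

It remains to prove $h\le c$. After subtracting $2(m-2)u$, this says
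$$-2v+\frac{m-5}{T-5}(2v+\varepsilon)\ \le\ g(m),\qquad 6\le m\le T. \tag{9}$$
The left side never exceeds $\varepsilon$, so Lemma 5 settles $m\ge8$. At $m=6$, it is at most $(\varepsilon-4v)/3\le g(6)$, because $T\ge8$. At $m=7$, (9) holds if $g(7)\ge0$, since then $g(7)=\varepsilon$.

If $g(7)<0$, then $\varepsilon=0$ and $v>0$, and (9) at $m=7$ becomes
$$\frac uv=\frac{(T-2)(T-3)}{(K-1)(T-K-1)}\ \ge\ 3+\frac2{T-5}.$$
The product $(K-1)(T-K-1)$ is at most $\lfloor(T-2)^2/4\rfloor$. Hence $u/v\ge42/12=7/2$ at $T=9$, and $u/v\ge4(T-3)/(T-2)\ge7/2$ for $T\ge10$. This suffices for every $T\ge9$. For $T=8$ and $K\ne4$, we have $u/v\ge30/8>11/3$. Proposition 2 now gives optimality, and $\Sigma/5$ equals (5).

**The seven-bin optimum.** For $(T,K)=(7,2)$, we have $21c(m)=(7-m)A_1(m)+A_2(m)$. For $m=1,\dots,7$, this gives
$$21c=(0,5,10,20,28,39,52),\qquad 21\phi=(0,30,30,50,44,50,52).$$
Period-5 costs $154/105=22/15$. The comparison kernel has $\alpha=9/10$ and, by (6), costs $\frac3{20}\cdot\frac{204}{21}=\frac{51}{35}$.

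For the matching lower bound, take $z=(51,21,21,1,7,1,0)$ and $\zeta=51$. Then $\sum_jz_j=2\zeta$ and $21\phi(j)\ge51-z_j$ for every $j$. By Lemma 1, every feasible kernel satisfies
$$\mathbb E f(C)\ \ge\ \frac{51-\frac25\cdot51}{21}=\frac{51}{35}.\qquad\square$$
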